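\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\proj}{\mathrm{Proj}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Risk Bounds for\\ Markov Chain Stochastic Gradient Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
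Wang, Lei, Ying and Zhou proved that stochastic gradient descent and descent ascent keep the
population risk rate $\tilde{\bigO}(1/\sqrt n)$ when the $n$ training examples are visited along a
Markov chain. Most of their proof is a convergence analysis for the empirical risk, based on delayed
iterates and mixing times. We give a short, self-contained proof that needs no such analysis. Once
the path of the chain is fixed, the regret inequality and a replace-one argument bound the population
risk in terms of one number: how many pairs of iterations use the same example. The mean of this number
is bounded by a geometric series. This proves all four of their population risk theorems, for
minimization and minimax problems and for smooth and non-smooth losses, with the same outputs and
stepsizes and with a better dependence on the chain.
\end{abstract}

\section{Introduction}

Stochastic gradient methods (SGMs) train a model by looking at one example at a time. The two basic
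instances are stochastic gradient descent (SGD) for minimization and stochastic gradient descent ascent
(SGDA) for minimax problems. When examples are reused, performance on new data is usually
studied by adding an optimization error to a generalization error and bounding the latter by
algorithmic stability \cite{BFGT,BE,HRS,LYYY,LY}.

In some applications the next example cannot be drawn independently of the last one. If a model is passed
between neighboring nodes of a network, for instance, the indices of the examples form a Markov
chain. The resulting algorithms are called MC-SGD and MC-SGDA. Wang, Lei, Ying and Zhou \cite{WLYZ}
gave the first population risk bounds for them. Their main result is an excess risk of order
$\tilde{\bigO}(1/\sqrt n)$ for MC-SGD with smooth or non-smooth convex losses
\cite[Theorems 3 and 4]{WLYZ}, together with its counterparts for MC-SGDA
\cite[Theorems 9 and 10]{WLYZ}.

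The long part of their proof concerns the optimization error. Given the data, a Markov gradient is
biased. To control the bias, they compare each iterate with an earlier one, tune the delay through a mixing estimate
derived from the Jordan form of the transition matrix, treat an initial phase separately, and bound the
growth of the iterates. A second analysis of this kind is needed for MC-SGDA.

\medskip
\noindent{\bf Main contribution:} We condition on the path of the chain instead of on the data. Each
example that the algorithm reads then has exactly the population distribution, so there is no need to
wait for the chain to mix. The only error comes from reading the same example more than once.

\begin{itemize}[leftmargin=*]
\item For every fixed path of length $T$, we bound the excess risk of SGD with stepsize $\eta$ and smooth losses by
$\bigO(1/(\eta T)+\eta Q/T)$, where $Q$ counts the pairs of iterations that use the same example.
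Non-smooth losses add $\bigO(\eta\sqrt T)$. A three-line estimate of $\E[Q]$ then gives
\cite[Theorems 3 and 4]{WLYZ}. None of the steps in the previous paragraph is used, and the empirical
risk never appears.

\item The same argument gives \cite[Theorems 9 and 10]{WLYZ} for MC-SGDA. They are two cases of one
inequality, in which the comparison point may be any Lipschitz function of the output.

\item The bounds are explicit and somewhat stronger than the original ones. In the non-smooth case, for
example, the chain affects only a term of order $n^{-3/2}$. Every lemma we use is proved below.
\end{itemize}

\noindent{\bf Organization of the paper:} Subsection~\ref{sec:related} says where the ingredients come
from, and Section~\ref{sec:setting} fixes notation. The results for MC-SGD and MC-SGDA are stated in
Sections~\ref{sec:sgd} and~\ref{sec:sgda}, and their scope is discussed in Section~\ref{sec:conclusion}.
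Appendices~\ref{app:lemmas}--\ref{app:sgda} contain the complete proofs.

\subsection{Related Work}\label{sec:related}

\noindent{\bf Algorithmic Stability.} Bounding a generalization error by replacing one example is a
classical device \cite{BE,SSSS}. The recursions for two neighboring runs of SGD are due to Hardt, Recht
and Singer \cite{HRS} for smooth losses, and to Bassily et al.\ \cite{BFGT} and Lei and Ying \cite{LY}
for non-smooth losses. Their minimax versions are in \cite{FO,LYYY}. Bounds that hold path by path
already occur inside the proofs of \cite{WLYZ}, and Nikolakakis, Karbasi and Kalogerias \cite{NKK}
obtain generalization bounds for arbitrary data-independent schedules. Our stability estimates are
therefore not new. The difference is in their use: those two papers average them uniformly over the examples,
whereas we average them along the path.

\smallskip
\noindent{\bf Regret and Population Risk.} We use the regret inequality of Zinkevich \cite{Z}; see
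\cite{NJLS} for saddle-point problems. When no example is repeated, it gives a risk bound by the
online-to-batch conversion \cite{CCG}. The method closest to ours is that of Agarwal, Anil, Koren, Talwar
and Zhang \cite{AAKTZ}, who combine regret and stability for an algorithm that takes several consecutive
steps on a fresh batch and then discards it. Our argument can be read as an extension of theirs to examples that return at
arbitrary times. Stability is also used to analyze sampling without replacement in \cite{KLMS,SKM}.
We are not aware of an earlier derivation of Markov chain risk bounds from the count $Q$.

\smallskip
\noindent{\bf Analysis of MC-SGMs.} The delay technique appears in \cite{AD,DAJJ,SSY}, and
\cite{WLYZ} follows the version in \cite{SSY}. Even \cite{Even} weakens its regularity assumptions, and
also bounds the distance to the optimum along an arbitrary path for smooth, strongly convex losses. Sharp
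dependence on the mixing time is obtained in \cite{BSSGNM,DL} with batched gradient estimators. On a
finite training set these results concern the empirical objective. The recent decentralized extension
\cite{WWLLS} of \cite{WLYZ} again reaches the population risk by adding an optimization bound to a
stability bound.

\section{Problem Setting and Target of Analysis}\label{sec:setting}

\noindent{\bf Target of Generalization Analysis.} The training set $S=(z_1,\dots,z_n)$ consists of
independent draws from a distribution $\D$. The sets $\W,\V\subseteq\R^d$ are closed and convex, and
$\|\cdot\|$ is the Euclidean norm or the corresponding operator norm. For minimization, the population
risk is $F(\bw)=\E_{z\sim\D}[f(\bw;z)]$, with a minimizer $\bw^*\in\W$. The \emph{excess population risk}
of an output $\bar\bw$ is $\E[F(\bar\bw)]-F(\bw^*)$. For minimax problems we put
$F(\bw,\bv)=\E_{z\sim\D}[f(\bw,\bv;z)]$ and use two measures from \cite{LYYY,WLYZ}. In both settings
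$F$ is assumed finite.

\begin{definition}[Minimax risks]
The \emph{weak primal-dual (PD) population risk} of an output $(\bar\bw,\bar\bv)$ is
\[
\triangle^w(\bar\bw,\bar\bv)=\max_{\bv\in\V}\E[F(\bar\bw,\bv)]-\min_{\bw\in\W}\E[F(\bw,\bar\bv)].
\]
Its \emph{excess primal population risk} is $\E[R(\bar\bw)]-\min_{\W}R$, where
$R(\bw)=\max_{\bv\in\V}F(\bw,\bv)$.
\end{definition}

\noindent{\bf SGD and SGDA with Markov Sampling.} A \emph{path} is a sequence $(i_1,\dots,i_T)$ in
$[n]=\{1,\dots,n\}$. As in \cite{WLYZ}, it is the internal randomness of the algorithm and is independent
of $S$. Both algorithms start at a deterministic point $\bx_0\in\X$ and compute
\begin{equation}\label{eq:update}
\bx_t=U_{z_{i_t}}(\bx_{t-1}),\qquad\text{where}\quad U_z(\bx)=\proj_{\X}\big(\bx-\eta\, g(\bx;z)\big).
\end{equation}
The output is $\bar\bx_T=\frac1T\sum_{t=1}^T\bx_t$. For SGD we have $\X=\W$, $\bx=\bw$ and
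$g=\partial f$. For SGDA we have $\X=\W\times\V$, $\bx=(\bw,\bv)$ and
$g=(\partial_\bw f,-\partial_\bv f)$. Here $\partial$ denotes a fixed measurable choice of sub- or
supergradient.

Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy, and let $\bx_t^{(i)}$ be the iterates
computed from $S^{(i)}$ along the same path. We write $\E_S$ for expectation over the data and the
copies with the path held fixed, and $\E$ for the full expectation.

\begin{definition}[Visits and collisions]
Let $N_i=\#\{t\in[T]:i_t=i\}$ be the number of visits to $i$. The \emph{collision count} of the path is
\[
Q=\#\{(s,t)\in[T]^2:i_s=i_t\}=\sum_{t=1}^TN_{i_t}.
\]
\end{definition}

\noindent{\bf Properties of Markov Chain.} Let $J$ be the $n\times n$ matrix with all entries $1/n$.

\begin{assumption}\label{ass:chain}
The path is a time-homogeneous Markov chain with an arbitrary initial distribution. Its transition matrix
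$P$ is doubly stochastic, and $\sigma:=\|P-J\|<1$. We put $\tau=(1+\sigma)/(1-\sigma)$.
\end{assumption}

\begin{remark}\label{rem:tau}
The four risk theorems of \cite{WLYZ} assume that $P$ is symmetric, irreducible and aperiodic. Then $\sigma$ is the
largest modulus of an eigenvalue other than the simple eigenvalue $1$, so Assumption~\ref{ass:chain}
holds. Those theorems are stated in terms of $\lambda(P)=(1+\sigma)/2$. Since
$\log(1/\lambda(P))\le1/\lambda(P)-1=1/\tau$, we have
\begin{equation}\label{eq:tau}
1\le\tau\le\frac1{\log(1/\lambda(P))}.
\end{equation}
\end{remark}

\section{Results for Markov Chain SGD}\label{sec:sgd}

The results of this section are proved in Appendix~\ref{app:sgd}. They use the following conditions.

\begin{assumption}\label{ass:lip}
For every $z$, the function $f(\cdot;z)$ is convex and $G$-Lipschitz on $\W$, and
$\|\partial f(\cdot;z)\|\le G$ there.
\end{assumption}

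\begin{assumption}\label{ass:smooth}
For every $z$ and all $\bw,\bw'\in\R^d$,
\[
0\le f(\bw;z)-f(\bw';z)-\langle\partial f(\bw';z),\bw-\bw'\rangle\le\tfrac L2\|\bw-\bw'\|^2.
\]
\end{assumption}

\noindent The analysis of MC-SGD in \cite{WLYZ} takes $\W=\R^d$. There the bound on $\partial f$ follows from the
Lipschitz condition, and these are the convexity, Lipschitz and smoothness assumptions of that paper.
We treat two cases together by means of a parameter $\kappa$.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Smooth case:} Assumptions~\ref{ass:lip} and~\ref{ass:smooth} hold, $\eta\le2/L$, and $\kappa=0$.
\item \emph{Non-smooth case:} Assumption~\ref{ass:lip} holds, and $\kappa=1$.
\end{itemize}

\subsection{Stability and Generalization of MC-SGD}

The first theorem bounds how much SGD can overfit an example in terms of the number of visits to it.

\begin{theorem}[Stability and generalization at one example]\label{thm:stab}
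In either case, for every path, every $i\in[n]$ and every $t\in[T]$,
\begin{align}
\|\bw_t-\bw_t^{(i)}\|&\le2G\eta\big(N_i+\kappa\sqrt T\big),\label{eq:stab}\\
\E_S\big[F(\bw_t)-f(\bw_t;z_i)\big]&\le2G^2\eta\big(N_i+\kappa\sqrt T\big).\label{eq:gen}
\end{align}
\end{theorem}

\begin{remark}
Averaging over $i\in[n]$ turns $N_i$ into $T/n$ and gives the constant-stepsize bounds of \cite[Theorems 1 and 2]{WLYZ}.
That average leads to the empirical risk, which must then be shown to decrease. We take $i=i_t$ instead.
This leads to the losses $f(\bw_t;z_{i_t})$, whose sum the regret inequality controls on every path.
\end{remark}

\subsection{Excess Population Risk of MC-SGD}

\begin{theorem}[Excess population risk along any path]\label{thm:path}
In either case, for every path,
\[
\E_S[F(\bar\bw_T)]-F(\bw^*)\le\frac{\|\bw_0-\bw^*\|^2}{2\eta T}
+2G^2\eta\Big(1+\frac QT+\kappa\sqrt T\Big).
\]
\end{theorem}

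Averaging over the path gives the main theorem. We write $A\asymp B$ if $A/B$ lies between two positive constants.
The constants in $\bigO(\cdot)$ depend only on these, on $G$ and on $\|\bw_0-\bw^*\|$.

\begin{theorem}[Excess population risk of MC-SGD]\label{thm:main}
Let Assumption~\ref{ass:chain} hold. In either case,
\begin{equation}\label{eq:main}
\E[F(\bar\bw_T)]-F(\bw^*)\le\frac{\|\bw_0-\bw^*\|^2}{2\eta T}
+2G^2\eta\Big(1+\frac Tn+\tau+\kappa\sqrt T\Big).
\end{equation}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Smooth case) For $T\asymp n$ and $\eta\asymp(T\log T)^{-1/2}$, the right side is
\[
\bigO\Big(\sqrt{\frac{\log n}{n}}+\frac{\tau}{\sqrt{n\log n}}\Big)
=\bigO\Big(\frac{\sqrt{\log n}}{\sqrt n\,\log(1/\lambda(P))}\Big).
\]
\item (Non-smooth case) For $T\asymp n^2$ and $\eta\asymp T^{-3/4}$, the right side is
\[
\bigO\Big(\frac1{\sqrt n}+\frac{\tau}{n^{3/2}}\Big)=\bigO\Big(\frac1{\sqrt n\,\log(1/\lambda(P))}\Big).
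\]
\end{enumerate}
\end{theorem}

\begin{remark}
The weaker bounds in (a) and (b) are Theorems 3 and 4 of \cite{WLYZ}. We do not need their conditions
that $f\ge0$, that $f(0;z)$ is bounded, or that $P$ is symmetric. The logarithm in (a) is caused only by the
stepsize: for $T\asymp n$ and $\eta\asymp(\tau n)^{-1/2}$ with $\eta\le2/L$, the bound \eqref{eq:main} is
$\bigO(\sqrt{\tau/n})$. In (b), the optimal rate $n^{-1/2}$ of \cite{NY} is reached whenever
$\tau=\bigO(n)$. A chain-dependent term of order $n^{-3/2}\log n$ also appears in
\cite[Theorem 4]{WWLLS}.
\end{remark}

\section{Results for Markov Chain SGDA}\label{sec:sgda}

As in \cite[Theorems 9 and 10]{WLYZ}, the sets $\W$ and $\V$ are now bounded. Let $D$ be the diameter of
$\X=\W\times\V$. The results of this section are proved in Appendix~\ref{app:sgda}.

\begin{assumption}\label{ass:lip2}
For every $z$, the function $f(\bw,\bv;z)$ is convex in $\bw$ and concave in $\bv$, with
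$\|\partial_\bw f\|\le G$ and $\|\partial_\bv f\|\le G$ on $\X$.
\end{assumption}

\begin{assumption}\label{ass:smooth2}
For every $z$, the map $(\partial_\bw f,\partial_\bv f)$ is $L$-Lipschitz on $\X$.
\end{assumption}

\noindent In this section the two cases have the following meaning.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item \emph{Smooth case:} Assumptions~\ref{ass:lip2} and~\ref{ass:smooth2} hold, $\kappa=0$, and
$c=\exp(L^2\eta^2T/2)$.
\item \emph{Non-smooth case:} Assumption~\ref{ass:lip2} holds, and $\kappa=c=1$.
\end{itemize}

\subsection{Stability and Generalization of MC-SGDA}

The role of the loss is played by the gap between $\bx=(\bw,\bv)$ and a comparison point
$\bu=(\bw',\bv')$:
\[
h(\bx,\bu;z)=f(\bw,\bv';z)-f(\bw',\bv;z),\qquad H(\bx,\bu)=\E_{z\sim\D}[h(\bx,\bu;z)].
\]
For the primal risk, the comparison point has to depend on the output.

\begin{theorem}[Stability and generalization at one example]\label{thm:stab2}
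Let $\bu=\phi(\bar\bx_T)$, where $\phi:\X\to\X$ is a deterministic $K$-Lipschitz map. In either case, for
every path, every $i\in[n]$ and every $t\in[T]$,
\begin{align}
\|\bx_t-\bx_t^{(i)}\|&\le2\sqrt2\,G\eta\big(cN_i+\kappa\sqrt T\big),\label{eq:stab2}\\
\E_S\big[H(\bx_t,\bu)-h(\bx_t,\bu;z_i)\big]&\le4(1+K)G^2\eta\big(cN_i+\kappa\sqrt T\big).\label{eq:gen2}
\end{align}
\end{theorem}

\subsection{Population Risks of MC-SGDA}

Both risks are bounded by an expression of the same form as \eqref{eq:main}, namely
\[
B_K=\frac{D^2}{2\eta T}+4(1+K)G^2\eta\Big(1+c\Big(\frac Tn+\tau\Big)+\kappa\sqrt T\Big).
\]
In the rates below, $G$, $D$ and $c$ are treated as constants. For the stepsize $\eta\asymp(T\log T)^{-1/2}$ we have
$c\to1$ as $T\to\infty$, and $c\le e^{1/4}$ under the condition $T\eta^2\le1/(2L^2)$ used in \cite{WLYZ}.

\begin{theorem}[Weak PD population risk]\label{thm:weak}
Let Assumption~\ref{ass:chain} hold. In either case, $\triangle^w(\bar\bw_T,\bar\bv_T)\le B_0$.
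\begin{enumerate}[label=(\alph*),leftmargin=*]
\item (Smooth case) For $T\asymp n$ and $\eta\asymp(T\log T)^{-1/2}$, we have
$B_0=\bigO\big(\sqrt{(\log n)/n}+\tau/\sqrt{n\log n}\big)$.
\item (Non-smooth case) For $T\asymp n^2$ and $\eta\asymp T^{-3/4}$, we have
$B_0=\bigO\big(n^{-1/2}+\tau n^{-3/2}\big)$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Excess primal population risk]\label{thm:primal}
In the smooth case, let Assumption~\ref{ass:chain} hold and let $F(\bw,\cdot)$ be $\rho$-strongly concave
for every $\bw\in\W$, with $\rho>0$. Then $\E[R(\bar\bw_T)]-\min_\W R\le B_{L/\rho}$. For $T\asymp n$ and
$\eta\asymp(T\log T)^{-1/2}$,
\[
B_{L/\rho}=\bigO\Big(\sqrt{\frac{\log n}{n}}+\frac{(1+L/\rho)\,\tau}{\sqrt{n\log n}}\Big).
\]
\end{theorem}

\begin{remark}
By \eqref{eq:tau}, the two rates in Theorem~\ref{thm:weak} are at most of order $\sqrt{(\log n)/n}$ and
$1/\sqrt n$, each divided by $\log(1/\lambda(P))$. This gives \cite[Theorem 9]{WLYZ}, with $\sqrt{\log n}$
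in place of $\log n$ in the smooth case. Unless $\V$ is a single point we have $\rho\le L$, so
Theorem~\ref{thm:primal} gives the rate
$\bigO\big((L/\rho)\sqrt{\log n}/(\sqrt n\log(1/\lambda(P)))\big)$ of \cite[Theorem 10]{WLYZ}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The population risk bounds of \cite{WLYZ} follow from three elementary facts. Gradient steps have small
regret on every path, an example influences the iterates according to its number of visits, and a
chain with a spectral gap has few collisions. Only the last fact uses the Markov property, so
Theorem~\ref{thm:path} applies to every sampling scheme that is independent of the data. The argument does rely on the
randomness of the training set. It therefore does not address convergence on one fixed training set,
which is the subject of the auxiliary optimization results in the appendix of \cite{WLYZ}. It shows that
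the risk theorems do not need those results.

\appendix
\numberwithin{equation}{section}

\section{Technical Lemmas}\label{app:lemmas}

The first lemma is all that we need to know about the chain.

\begin{lemma}[Collisions]\label{lem:collision}
Under Assumption~\ref{ass:chain}, $\E[Q]/T\le T/n+\tau$.
\end{lemma}

\begin{proof}
Since $PJ=JP=J^2=J$, we have $P^k=J+(P-J)^k$ for $k\ge1$, so every diagonal entry of $P^k$ is at most
$1/n+\sigma^k$. Conditioning on the earlier state gives $\Pr(i_s=i_t)\le1/n+\sigma^{|s-t|}$, which also
holds for $s=t$ with $\sigma^0=1$. Sum over $s,t\in[T]$ and use $\sum_{k\in\mathbb Z}\sigma^{|k|}=\tau$.
\end{proof}

The other two lemmas are deterministic and standard (see Subsection~\ref{sec:related}). They concern the
iteration \eqref{eq:update} with $\|g\|\le M$. The projection is non-expansive and fixes $\X$. Hence, for
$\bx,\bx'\in\X$ and $\Delta=g(\bx;z)-g(\bx';z)$,
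\begin{align}
\|U_z(\bx)-\bx\|&\le M\eta,\label{eq:step}\\
\|U_z(\bx)-U_z(\bx')\|^2&\le\|\bx-\bx'\|^2-2\eta\langle\Delta,\bx-\bx'\rangle+\eta^2\|\Delta\|^2.
\label{eq:expand}
\end{align}

\begin{lemma}[Regret]\label{lem:regret}
For every path, every training set and every $\bu\in\X$,
\[
\frac1T\sum_{t=1}^T\langle g(\bx_{t-1};z_{i_t}),\bx_{t-1}-\bu\rangle
\le\frac{\|\bx_0-\bu\|^2}{2\eta T}+\frac{M^2\eta}2.
\]
\end{lemma}

\begin{proof}
Sum the inequalities
$\|\bx_t-\bu\|^2\le\|\bx_{t-1}-\bu\|^2-2\eta\langle g(\bx_{t-1};z_{i_t}),\bx_{t-1}-\bu\rangle+M^2\eta^2$.
\end{proof}

\begin{lemma}[Two runs]\label{lem:runs}
Let $q\ge1$ and $b\ge0$ be such that $\|U_z(\bx)-U_z(\bx')\|^2\le q^2\|\bx-\bx'\|^2+b^2$ for all $z$ and all
$\bx,\bx'\in\X$. Then $\|\bx_t-\bx_t^{(i)}\|\le q^T\big(2M\eta N_i+b\sqrt T\big)$ for all $t\in[T]$.
\end{lemma}

\begin{proof}
Put $d_t=q^{-t}\|\bx_t-\bx_t^{(i)}\|$ and $a_t=2M\eta\cdot\#\{s\le t:i_s=i\}$. We show by induction that
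$d_t\le a_t+b\sqrt t$, starting from $d_0=0$. If $i_t=i$, then $a_t=a_{t-1}+2M\eta$, and \eqref{eq:step}
gives $d_t\le d_{t-1}+2M\eta$. Otherwise $a_t=a_{t-1}$ and the two runs apply the same map, so
\[
d_t^2\le d_{t-1}^2+b^2\le\big(a_t+b\sqrt{t-1}\big)^2+b^2\le\big(a_t+b\sqrt t\big)^2.\qedhere
\]
\end{proof}

\section{Proofs of Markov Chain SGD}\label{app:sgd}

In this appendix $g=\partial f$ and $M=G$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
In \eqref{eq:expand} we have $\|\Delta\|\le2G$, and $\langle\Delta,\bw-\bw'\rangle\ge0$ by convexity. So
Lemma~\ref{lem:runs} applies with $q=1$ and $b=2G\eta$, which is \eqref{eq:stab} in the non-smooth case.

In the smooth case we have the co-coercivity inequality $\langle\Delta,\bw-\bw'\rangle\ge\|\Delta\|^2/L$.
As $\eta\le2/L$, we may then take $q=1$ and $b=0$, and \eqref{eq:stab} follows again. We recall the textbook proof
of co-coercivity \cite{Nes}, omitting $z$. Assumption~\ref{ass:smooth} gives
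\[
f(\bw)+\langle\partial f(\bw),\by-\bw\rangle\le f(\by)\le
f(\bw')+\langle\partial f(\bw'),\by-\bw'\rangle+\tfrac L2\|\by-\bw'\|^2.
\]
At $\by=\bw'+\Delta/L$ this yields
$\|\Delta\|^2/(2L)\le f(\bw')-f(\bw)+\langle\partial f(\bw),\bw-\bw'\rangle$. Add the same inequality with
$\bw$ and $\bw'$ exchanged.

For \eqref{eq:gen}, note that on a fixed path $\bw_t^{(i)}$ has the same law as $\bw_t$ and is independent
of $z_i$. Hence
\[
\E_S[F(\bw_t)]=\E_S[f(\bw_t^{(i)};z_i)]\le\E_S[f(\bw_t;z_i)]+G\,\E_S\|\bw_t-\bw_t^{(i)}\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:path}]
By \eqref{eq:step}, $f(\bw_t;z_{i_t})\le f(\bw_{t-1};z_{i_t})+G^2\eta$. Convexity and
Lemma~\ref{lem:regret} therefore give
\begin{equation}\label{eq:regret}
\frac1T\sum_{t=1}^T\big(f(\bw_t;z_{i_t})-f(\bw^*;z_{i_t})\big)
\le\frac{\|\bw_0-\bw^*\|^2}{2\eta T}+\frac32G^2\eta.
\end{equation}
The path is fixed, so $\E_S[f(\bw^*;z_{i_t})]=F(\bw^*)$. Together with \eqref{eq:gen} at $i=i_t$, this
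shows that
\[
\E_S[F(\bw_t)]-F(\bw^*)\le\E_S\big[f(\bw_t;z_{i_t})-f(\bw^*;z_{i_t})\big]
+2G^2\eta\big(N_{i_t}+\kappa\sqrt T\big).
\]
Average over $t$, and use \eqref{eq:regret}, the identity $\sum_tN_{i_t}=Q$ and the convexity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The path is independent of the data, so we may average Theorem~\ref{thm:path} over it.
Lemma~\ref{lem:collision} then gives \eqref{eq:main}. In (a) we have $1/(\eta T)\asymp\sqrt{(\log n)/n}$,
$T/n\asymp1$ and $\eta\asymp(n\log n)^{-1/2}$. In (b) we have $\eta\asymp n^{-3/2}$, and each of
$1/(\eta T)$, $\eta T/n$ and $\eta\sqrt T$ is of order $n^{-1/2}$. The bounds in terms of $\lambda(P)$
follow from \eqref{eq:tau}.
\end{proof}

\section{Proofs of Markov Chain SGDA}\label{app:sgda}

Now $g=(\partial_\bw f,-\partial_\bv f)$ and $M=\sqrt2\,G$. By Assumption~\ref{ass:lip2}, the gap
$h(\bx,\bu;z)$ is convex in $\bx$ and $M$-Lipschitz in each of $\bx$ and $\bu$. Adding the subgradient
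inequality in $\bw$ to the supergradient inequality in $\bv$ gives
\begin{equation}\label{eq:gap}
h(\bx,\bu;z)\le\langle g(\bx;z),\bx-\bu\rangle.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stab2}]
By \eqref{eq:gap}, the inner product in \eqref{eq:expand} satisfies
$\langle\Delta,\bx-\bx'\rangle\ge h(\bx,\bx';z)+h(\bx',\bx;z)=0$. Since $\|\Delta\|\le2M$,
Lemma~\ref{lem:runs} applies with $q=1$ and $b=2M\eta$. In the smooth case $\|\Delta\|\le L\|\bx-\bx'\|$, so it applies with
$q^2=1+L^2\eta^2$ and $b=0$, and then $q^T\le c$. This proves \eqref{eq:stab2}.

Let $\epsilon_i$ be the right side of \eqref{eq:stab2}, and put $\bu^{(i)}=\phi(\bar\bx_T^{(i)})$. Averaging
\eqref{eq:stab2} over $t$ gives $\|\bu-\bu^{(i)}\|\le K\epsilon_i$. The pair $(\bx_t^{(i)},\bu^{(i)})$ has
the same law as $(\bx_t,\bu)$ and is independent of $z_i$. Hence
\[
\E_S[H(\bx_t,\bu)]=\E_S[h(\bx_t^{(i)},\bu^{(i)};z_i)]\le\E_S[h(\bx_t,\bu;z_i)]+M(1+K)\epsilon_i,
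\]
which is \eqref{eq:gen2}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:weak} and~\ref{thm:primal}]
Let $\bu=\phi(\bar\bx_T)$ be as in Theorem~\ref{thm:stab2}. Lemma~\ref{lem:regret} holds for all
comparison points at once, so it applies to this random one. With \eqref{eq:step} and \eqref{eq:gap}, it gives
\[
\frac1T\sum_{t=1}^Th(\bx_t,\bu;z_{i_t})\le\frac{D^2}{2\eta T}+3G^2\eta.
\]
Take $\E_S$, add the average over $t$ of \eqref{eq:gen2} at $i=i_t$, and use the convexity of
$H(\cdot,\bu)$. Averaging over the path by Lemma~\ref{lem:collision}, we obtain
\begin{equation}\label{eq:master}
\E\big[H(\bar\bx_T,\phi(\bar\bx_T))\big]\le B_K.
\end{equation}
Since $\triangle^w(\bar\bw_T,\bar\bv_T)=\max_{\bu\in\X}\E[H(\bar\bx_T,\bu)]$, constant maps $\phi$ give
the bound $B_0$ of Theorem~\ref{thm:weak}.

For Theorem~\ref{thm:primal}, let $\bw^*$ minimize $R$, let
$\hat\bv(\bw)=\arg\max_{\bv\in\V}F(\bw,\bv)$, and take $\phi(\bw,\bv)=(\bw^*,\hat\bv(\bw))$. Then
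\[
H(\bar\bx_T,\phi(\bar\bx_T))=R(\bar\bw_T)-F(\bw^*,\bar\bv_T)\ge R(\bar\bw_T)-R(\bw^*).
\]
It remains to check the known fact \cite{LJJ} that $\hat\bv$ is $(L/\rho)$-Lipschitz, which is also the
basis of the primal generalization bound in \cite{LYYY}. Put $\bv=\hat\bv(\bw)$, $\bv'=\hat\bv(\bw')$ and
$\psi=F(\bw,\cdot)-F(\bw',\cdot)$. By Assumption~\ref{ass:smooth2}, $\psi$ is $L\|\bw-\bw'\|$-Lipschitz on
$\V$. Strong concavity at the two maximizers gives
\begin{align*}
\rho\|\bv-\bv'\|^2&\le\big(F(\bw,\bv)-F(\bw,\bv')\big)+\big(F(\bw',\bv')-F(\bw',\bv)\big)\\
&=\psi(\bv)-\psi(\bv')\le L\|\bw-\bw'\|\,\|\bv-\bv'\|.
\end{align*}
So \eqref{eq:master} applies with $K=L/\rho$. The rates in both theorems follow by the substitutions made in
the proof of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
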